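\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Minimax error of parallel stochastic gradient methods with intermittent communication in a fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient methods are often run on many machines that communicate rarely, but the known limits of such methods mostly require a dimension that grows with the number of queries.
We fix the dimension $d$ and the number $R$ of rounds, and let each of $m$ machines make $K$ adaptive stochastic gradient queries per round.
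We determine the minimax error, up to logarithmic factors, for convex and strongly convex objectives, with and without smoothness.
For Lipschitz convex objectives it is $K^{-1/2}m^{-\min\{R/d,1/2\}}$.
One algorithm attains all four rates. It estimates the objective by a multilevel sum of tensor-product hat functions, whose coefficients involve only neighboring nodes.
\end{abstract}

\section{Introduction}
Parallel stochastic gradient methods, such as minibatch and local SGD \cite{dekel12,stich19}, are a basic tool of machine learning. Since communication is slow, it is natural to ask how much $m$ machines can gain over one machine if they exchange information only $R$ times and make $K$ queries each in between.
This is the \textit{intermittent communication} model.
Woodworth et al.\ answered the question in high dimension \cite{woodworth18,woodworth21}. If $R$ is fixed, the error for convex objectives, smooth or not, stays at $K^{-1/2}$ up to logarithms, so additional machines are of almost no use.

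These lower bounds need a dimension that grows with the number of queries, and better algorithms exist when it does not.
Randomized smoothing and ball acceleration reduce the number of rounds to a smaller power of the inverse error \cite{duchi12,bubeck19,carmon23}. Cutting-plane methods with averaged gradients reduce it to a logarithm \cite{nemirovski83,feldman17}. In both cases the number of rounds grows with the accuracy.
One-shot methods \cite{zhang13,saleh21} use a single round, but they assume smooth sample losses to which each machine has full access.

Limited adaptivity in low dimension was studied by Nemirovski for exact oracles \cite{nemirovski94}, and by Smith, Thakurta and Upadhyay in connection with privacy \cite{smith17}.
The closest work is that of Duchi, Ruan and Yun \cite{duchi18}, who ask for the minimax error in the \textit{batched} case $K=1$ with noisy values or noisy gradients. For smooth and strongly convex objectives with noisy gradients, they obtain the exponent $1-(d/(d+2))^R$, so that $O(d\log\log m)$ rounds nearly give the sequential rate.
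To our knowledge, the gradient problem has remained open in general dimension when either assumption is dropped, even for $K=1$. For general $K$ it has remained open in all four cases.

We solve this problem with an idea from neural network approximation. Kang and Moon \cite{kang20} approximate a function by its grid values times tensor-product hat functions. Their analysis rests on two facts: the hats form a nonnegative partition of unity, and each hat is local.
We apply their operator at all dyadic scales. Locality lets one gradient query estimate a coefficient with noise proportional to the mesh size, and the partition of unity controls the variance of averages over thin sets of any orientation.
Our contributions are the following.
\begin{itemize}
\item We give an algorithm that follows the sublevel sets of the objective through many scales in each round. It need not be told whether the objective is smooth or strongly convex.
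\item We prove lower bounds for all algorithms, including those that adapt within a round. They match the upper bounds up to logarithms for every fixed $d$ and $R$, jointly in $m$ and $K$.
\item In particular, convex objectives admit a linear speedup, up to logarithms, with a number of rounds that depends only on $d$. Strongly convex objectives do not.
\end{itemize}

Several ingredients are borrowed. Differences of nested interpolants are the classical hierarchical basis \cite{yserentant86}, and sampling them level by level is multilevel Monte Carlo \cite{heinrich99}. Choosing a random level and a random node also appears in the multi-resolution estimator of \cite{saleh21}. Ellipsoidal rounding of a localization set and the median of means are standard \cite{nemirovski83,agarwal13}. Hard instances with one nested scale per round are used in \cite{duchi18}.

\subsection{Notations}
Let $\|\cdot\|$ be the Euclidean norm, $B(\xx,h)$ the closed ball, and $B=B(0,1)$. Fix a convex body $X\subset\RR^d$ with $B(0,r)\subset X\subset B(0,1/2)$, and let $\Pi$ be the nearest-point projection onto $X$.

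An \textit{instance} is a convex function $F:X\to\RR$ with an oracle. Queried at $\xx\in X$, the oracle uses fresh randomness to return a vector $G$ with
$$
\EE G\in\partial F(\xx)\qquad\mbox{and}\qquad \EE\|G\|^2\le1 .
$$
Thus $F$ is $1$-Lipschitz. We write $\xx^*$ for a minimizer and $F^*=F(\xx^*)$. Fix $\mu\in(0,1/2]$. We consider four classes:
\begin{itemize}
\item $\cF_{\rm cvx}$ consists of all instances;
\item $\cF_{\rm sm}$ consists of those for which $\nabla F$ is $1$-Lipschitz and, as in unconstrained minimization, $\nabla F(\xx^*)=0$;
\item $\cF_{\rm sc}$ consists of those for which $F$ is $\mu$-strongly convex;
\item $\cF_{\rm both}=\cF_{\rm sm}\cap\cF_{\rm sc}$.
\end{itemize}

An \textit{algorithm} has $R$ rounds. In each round, each of $m$ machines makes $K$ queries in sequence. A query may depend on shared randomness, on all answers from earlier rounds, and on the earlier answers on the same machine. The output $\hat\xx\in X$ may depend on all answers. Computation and message length are not restricted. We put $n=mK$ and
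$$
\mathcal E(\cF)=\inf_{\rm algorithms}\ \sup_{\cF}\ \EE\,[F(\hat\xx)-F^*].
$$
Constants, including those implicit in $\lesssim$ and $O(\cdot)$, depend only on $d,R,r,\mu$.

As in \cite{kang20}, let $g_1(x)=\max\{1-|x|,0\}$ and $g_d(\xx)=\prod_{i=1}^dg_1(x_i)$.
For a convex body $S$, let $a_i(S)$ be the largest radius of an $i$-dimensional Euclidean ball contained in $S$. Then $a_1(S)\ge\cdots\ge a_d(S)$, and for an ellipsoid these are the semi-axes. For two convex bodies, define
\begin{equation}\label{eq:Phi}
\Phi(S,S')=\max_{0<h\le a_1(S')}\ h^2\prod_{i=1}^d\frac{\max\{a_i(S),h\}}{\max\{a_i(S'),h\}} .
\end{equation}

Let $C_0=32d$ and $\eta=(48C_0\sqrt d)^{-1}$. We write an ellipsoid as $E=\zz+AB$, where $A$ has orthogonal columns. Its \textit{cells} are those boxes $\zz+\eta A(\ii+[0,1]^d)$, $\ii\in\ZZ^d$, that are contained in $E$. There are $O(1)$ cells, and their side lengths are $\eta a_i(E)$. The average of a function $f$ over a cell $Q$ is denoted by $f[Q]$.

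\section{Main Results}
The first theorem describes what a single gradient query can reveal about the values of $F$.

\begin{thm}\label{thm:probe}
Let $E$ be an ellipsoid and $J\in\mathbb N$. With one oracle query, one can produce a random function $Y$, which is a multiple of one hat $g_d(2^\ell\xx-\ii)$ with $0\le\ell\le J$, such that
\begin{equation}\label{eq:bias}
|\EE Y(\xx)-(F(\xx)-F(0))|\le\sqrt d\,2^{-J}\qquad\mbox{for all }\xx\in E\cap X.
\end{equation}
Moreover, for every ellipsoid $E'$ and all cells $Q,Q'$ of $E'$,
\begin{equation}\label{eq:var}
\EE\,(Y[Q]-Y[Q'])^2\lesssim J^2\,\Phi(E,E').
\end{equation}
\end{thm}
The proof is in Appendix \ref{sec:probe}. We call $Y$ a \textit{probe} of $E$. Its distribution does not depend on $E'$, so the position, shape and orientation of $E'$ can be chosen after the queries have been made.

To state the rates, put
$$
\theta=\min\Big\{\frac Rd,\frac12\Big\},\quad q=\frac d{d+2},\quad j_0=\min\{R,\lfloor d/2\rfloor\},\quad \rho=q^{R-j_0}\Big(1-\frac{j_0}d\Big).
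$$

\begin{thm}\label{thm:main}
Let $d,R\ge1$, and define
$$
\begin{array}{ll}
\varepsilon(\cF_{\rm cvx})=K^{-1/2}m^{-\theta},\quad&
\varepsilon(\cF_{\rm sm})=\min\big\{K^{-1/2}m^{-\theta},\ (mK)^{-2\theta/(1+2\theta)}\big\},\\[6pt]
\varepsilon(\cF_{\rm sc})=K^{-1}m^{-(1-\rho)},\quad&
\varepsilon(\cF_{\rm both})=K^{-1}m^{-(1-q^R)}.
\end{array}
$$
There is a constant $n_0$ such that, for all $m,K\ge1$ with $n=mK\ge n_0$ and each of the four classes,
\begin{equation}\label{eq:main}
\frac{\varepsilon(\cF)}{\log^2n}\lesssim\mathcal E(\cF)\lesssim\varepsilon(\cF)\log^4n .
\end{equation}
The same algorithm attains all four upper bounds.
\end{thm}

The exponent for $\cF_{\rm both}$ with $K=1$ is the one found in \cite{duchi18}. We do not determine the exact logarithmic factors or the dependence of the constants on $d$ and $R$, and we ignore logarithms in the following discussion.

A fully sequential method with $n$ queries has error $n^{-1/2}$ for convex objectives and $n^{-1}$ for strongly convex ones \cite{nemirovski83}.
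For $\cF_{\rm cvx}$, Theorem \ref{thm:main} shows that each round improves the single-machine error $K^{-1/2}$ by a factor $m^{1/d}$, until the sequential rate is reached at $R\ge d/2$. Smoothness can lower the error before this threshold, but it does not move the threshold. For strongly convex objectives, no fixed number of rounds reaches $n^{-1}$.

\begin{rmk}
If $d\le2$, then $\rho=q^R$, so smoothness does not help for strongly convex objectives. If $d\ge3$, then $\rho>q^R$ for every $R$. If $K=1$ and $R\le d/2$, then $1-\rho=\theta$, so strong convexity alone does not help. For example, when $d=6$, $R=2$ and $K=1$, the rates for $\cF_{\rm cvx},\cF_{\rm sm},\cF_{\rm sc},\cF_{\rm both}$ are $n^{-1/3}$, $n^{-2/5}$, $n^{-1/3}$ and $n^{-7/16}$.
\end{rmk}

\section{Proof}
Let $L=\lceil\log_2n\rceil$. All probes use $J=L+\lceil\log_2(64\sqrt d)\rceil$. Define the sublevel sets
$$
S_j=\{\xx\in X:F(\xx)\le F^*+2^{-j}\},\qquad j=0,1,2,\cdots .
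$$
Then $S_0=X$, and convexity gives
\begin{equation}\label{eq:nest}
\xx^*+\tfrac12(S_j-\xx^*)\subset S_{j+1}\subset S_j .
\end{equation}
In particular, $r2^{-j}\le a_i(S_j)\le1/2$.

\subsection{Dimension one}
We begin with an informal account of the case $d=1$, ignoring logarithms. The proof in the next two subsections covers this case and does not rely on it.

Suppose that a round starts with an interval $E$ comparable to $S_s$, and that we draw $n$ probes of $E$. To pass from an interval $E'$ comparable to $S_j$ to one comparable to $S_{j+1}$, it suffices to compare a bounded number of cell averages with accuracy of order $2^{-j}$. Here $\Phi(S_s,S_j)=a_1(S_s)a_1(S_j)$. By Theorem \ref{thm:probe}, we can therefore keep increasing $j$, with no new queries, until
$$
4^ja_1(S_s)a_1(S_j)\approx n .
$$
Since $a_1\le1$, one round reaches the error $n^{-1/2}$. Under strong convexity we have $a_1(S_j)\lesssim2^{-j/2}$, and so $\log_2n-j\le(\log_2n-s)/3$. This is the factor $q=1/3$.

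In higher dimension, the sets $S_j$ can rotate, and their axes can shrink at different speeds. Theorem \ref{thm:probe} already allows for rotation. Lemmas \ref{lem:progress} and \ref{lem:sequence} below deal with the unequal speeds.

\subsection{General dimension}
Call an ellipsoid $E=\zz+AB$ \textit{$j$-valid} if
$$
\zz+C_0^{-1}AB\subset S_j\subset E .
$$
In this case $a_i(S_j)\le a_i(E)\le C_0a_i(S_j)$.
John's theorem \cite{john48} states that every convex body $P\subset\RR^d$ has an ellipsoid with $\zz+AB\subset P\subset\zz+dAB$. Applied to $X$, it provides a known $0$-valid ellipsoid.
Let $\Lambda=C\log^3n$ with a sufficiently large constant $C$.

\begin{lem}\label{lem:step}
Let $j<L$ and let $E'$ be $j$-valid. Suppose that we have independent probes of ellipsoids $E_1,\cdots,E_N$ such that
$$
S_j\subset E_k\quad\mbox{and}\quad \Lambda4^j\Phi(E_k,E')\le N\qquad\mbox{for all }k.
$$
From these data one can compute an ellipsoid that is $(j+1)$-valid with probability at least $1-n^{-4}$.
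\end{lem}
\begin{proof}
Put $\Delta=2^{-j}$. Call a cell of $E'$ admissible if it lies in $X\cap E_1\cap\cdots\cap E_N$. Every cell contained in $S_j$ is admissible.

For the moment, use the affine coordinates in which $E'$ is the unit ball and its cells are cubes of side $\eta$. By \eqref{eq:nest}, $S_{j+4}$ contains a ball $B(\zz,1/(16C_0))$. Hence, for $\yy\in(\zz+S_{j+4})/2$, it contains $B(\yy,1/(32C_0))$. The point $\yy$ is a convex combination of the surrounding cube centers, and those cubes lie within distance $3\eta\sqrt d/2=1/(32C_0)$ of $\yy$. Therefore
\begin{equation}\label{eq:hull}
\tfrac12(\zz+S_{j+4})\subset\operatorname{conv}\{\mbox{centers of cells contained in }S_{j+4}\}.
\end{equation}
In particular, such cells exist.

Fix an admissible cell $Q_0$. For each admissible $Q$ and each probe $Y$, the mean of $Y[Q]-Y[Q_0]$ is within $2\sqrt d\,2^{-J}\le\Delta/32$ of $F[Q]-F[Q_0]$. Its variance is $O(J^2\Delta^2N/\Lambda)$.
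Split the probes into $\lceil40\log n\rceil$ blocks of nearly equal size. This is possible because $h=a_1(E')$ in \eqref{eq:Phi} gives $N\ge\Lambda4^ja_1(E')^2\ge\Lambda r^2$.
By Chebyshev's inequality and the choice of $\Lambda$, each block average is within $\Delta/32$ of its mean with probability at least $3/4$. Let $D(Q)$ be the median of the block averages. Hoeffding's inequality and a union bound over the $O(1)$ cells show that, with probability at least $1-n^{-4}$,
$$
|D(Q)+F[Q_0]-F[Q]|\le\Delta/16\qquad\mbox{for all admissible }Q.
$$

Assume this event. Since some cell lies in $S_{j+4}$,
$$
F^*-\Delta/16\le\min D+F[Q_0]\le F^*+\Delta/8 .
$$
Select the admissible cells with $D(Q)\le\min D+\Delta/4$, and let $P$ be the convex hull of their centers. A selected cell has $F[Q]\le F^*+7\Delta/16$, so its center lies in $S_{j+1}$ by Jensen's inequality. Thus $P\subset S_{j+1}$.
A cell contained in $S_{j+4}$ has $D(Q)\le\min D+3\Delta/16$, and is selected. By \eqref{eq:hull} and \eqref{eq:nest}, $P$ contains a translate of $S_{j+1}/16$.

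Take $\zz'+A'B\subset P\subset\zz'+dA'B$ from John's theorem. Then
$$
S_{j+1}-\zz'\subset S_{j+1}-S_{j+1}\subset16(P-P)\subset32dA'B ,
$$
so $\zz'+C_0A'B$ is $(j+1)$-valid.
\end{proof}

\paragraph{The algorithm.}
Each machine holds a level $j$ and an ellipsoid. Initially these are $0$ and the known $0$-valid ellipsoid. A \textit{step} applies Lemma \ref{lem:step}, replaces the ellipsoid, and increases the level by one. Let $N_0=\lfloor K/(2L)\rfloor$ and $N=\lfloor n/(2L)\rfloor$.
\begin{enumerate}
\item At the start of round 1, each machine works alone. As long as its level $j$ and ellipsoid $E$ satisfy $j<L$ and $\Lambda4^j\Phi(E,E)\le N_0$, it draws $N_0$ probes of $E$ and makes a step. This takes at most $\lfloor K/2\rfloor$ queries.
\item In every round, each machine then draws $\lceil K/2\rceil$ probes of its current ellipsoid. At the end of the round these probes are pooled, and $L$ disjoint groups of size $N$ are formed by a fixed rule.
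\item Let $j$ be the highest level held by a machine and $E'$ its ellipsoid. As long as $j<L$ and $\Lambda4^j\Phi(E,E')\le N$ for every $E$ probed in item 2, a step is made from $(j,E')$ with an unused group. This requires no queries. All machines adopt the resulting level and ellipsoid.
\end{enumerate}
The output is the projection onto $X$ of the center of the last ellipsoid. If a step is ever undefined, the output is $0$.

Given the probed ellipsoids, the group used in a step is independent of the current $E'$. There are at most $(m+1)L$ steps. Hence, with probability at least $1-1/n$, every ellipsoid is valid for its level. The complementary event adds at most $1/n\le\varepsilon(\cF)$ to the expected error, so we assume validity from now on.

Let $s_0$ be the lowest level of a machine after item 1, and let $s_t$ be the common level after round $t$. Then $s_0\le s_1\le\cdots\le s_R$, and the error is at most $2^{-s_R}$. If $s_R=L$ we are done, so suppose that $s_R<L$.

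Round $t$ stopped because $\Lambda4^{s_t}\Phi(E,E')>N$, where $E'$ is $s_t$-valid and $a_i(E)\le C_0a_i(S_{s_{t-1}})$. Replacing $h$ by $h/C_0$ in \eqref{eq:Phi} shows that
$\Phi(E,E')\le C_0^{d+2}\Phi(S_{s_{t-1}},S_{s_t})$.
Similarly, a machine stopped at level $s_0$ with $4^{s_0}a_1(E)^2\ge\max\{N_0/\Lambda,r^2\}$. Define $T$ by $2^T=c\,n/\log^4n$, with a sufficiently small constant $c>0$. We obtain
\begin{equation}\label{eq:stop}
4^{s_0}a_1(S_{s_0})^2\ge2^T/m\quad\mbox{and}\quad4^{s_t}\Phi(S_{s_{t-1}},S_{s_t})\ge2^T\quad(1\le t\le R).
\end{equation}

Now set
$$
\xi_{i,t}=-\log_2a_i(S_{s_t})\qquad\mbox{and}\qquad u_{i,t}=T-2s_t+2\xi_{i,t}.
$$
We have $0\le\xi_{1,t}\le\cdots\le\xi_{d,t}$. By \eqref{eq:nest},
\begin{equation}\label{eq:mono}
0\le\xi_{i,t}-\xi_{i,t-1}\le s_t-s_{t-1},\qquad\mbox{and hence}\qquad u_{i,t}\le u_{i,t-1}.
\end{equation}
The next lemma says that, in every round, the axes together make one unit of progress.

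\begin{lem}\label{lem:progress}
If $1\le t\le R$ and $u_{1,t}>0$, then
$$
\sum_{i=1}^d\frac{\xi_{i,t}-\xi_{i,t-1}}{u_{i,t}}\ge1 .
$$
\end{lem}
\begin{proof}
Write $\xi_i=\xi_{i,t-1}$ and $\xi_i'=\xi_{i,t}$, and let $y_i\ge0$ be the $i$th summand. With $h=2^{-b}$, \eqref{eq:stop} says that
$$
2s_t-2b+\sum_{i=1}^d\sigma_i\ge T,\qquad\sigma_i=\min\{\xi_i',b\}-\min\{\xi_i,b\},
$$
for some $b\ge\xi_1'$. The left side is convex in $b$ between consecutive points $\xi'_i$, and it decreases after $\xi'_d$. We may therefore take $b=\xi_k'$ for some $k$. Then $\sum_i\sigma_i\ge u$, where $u=u_{k,t}>0$.

If $\xi'_i\le b$, then $u_{i,t}\le u$ and $y_i\ge\sigma_i/u$. If $\xi_i\ge b$, then $\sigma_i=0$ and the same bound on $y_i$ holds. In the remaining case $\xi_i<b<\xi_i'$, we have
$$
y_i=\frac{\sigma_i+(\xi_i'-b)}{u+2(\xi_i'-b)}\ge\min\Big\{\frac{\sigma_i}u,\frac12\Big\}.
$$
Summation proves the lemma unless an index $i$ of this last kind has $\sigma_i>u/2$. Such an index satisfies $i>k$, so $\sigma_k=b-\xi_k\ge b-\xi_i=\sigma_i>u/2$. Then $y_i+y_k\ge1$.
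\end{proof}

\paragraph{Convex and smooth objectives.}
Write $s=s_R$. If $s\ge T/2$, the error is $O(n^{-1/2}\log^2n)$, which suffices for both classes. Suppose that $s<T/2$. Then all $u_{i,t}$ are positive. Summing Lemma \ref{lem:progress} over $t$ and using \eqref{eq:mono}, we find an index $i$ for which $D=\xi_{i,R}-\xi_{i,0}$ satisfies
$$
\frac Rd\le\frac D{u_{i,R}}\le\frac D{T-2s+2D}<\frac12 .
$$
Hence $\theta=R/d$ and
\begin{equation}\label{eq:D}
(1-2\theta)D\ge\theta(T-2s).
\end{equation}
By \eqref{eq:mono}, $D\le s-s_0$, and by \eqref{eq:stop}, $2s_0\ge T-\log_2m$. Thus
$$
s\ge\theta T+(1-2\theta)s_0\ge T/2-(1/2-\theta)\log_2m ,
$$
which gives $2^{-s}\lesssim K^{-1/2}m^{-\theta}\log^2n$.

For $\cF_{\rm sm}$ we also have $F(\xx)-F^*\le\|\xx-\xx^*\|^2/2$. Therefore $S_j$ contains $\xx^*+2^{-j/2}(X-\xx^*)$, and
\begin{equation}\label{eq:smooth}
\xi_{i,t}\le s_t/2+O(1).
\end{equation}
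Substituting $D\le s/2+O(1)$ in \eqref{eq:D} gives $s\ge2\theta T/(1+2\theta)-O(1)$. This is the second term in $\varepsilon(\cF_{\rm sm})$.

\paragraph{Strongly convex objectives.}
Here we need an inequality for sequences, which is proved in Appendix \ref{sec:sequence}.

\begin{lem}\label{lem:sequence}
Let $v_0,\cdots,v_R>0$ and $0<Z_0\le\cdots\le Z_R$. Suppose that $v_tZ_t\le1$ for all $t$, and that
\begin{equation}\label{eq:rec}
v_{t-1}(Z_{t-1}+Z_t)\ge2v_tZ_t+2/d\qquad(1\le t\le R).
\end{equation}
Then $v_R\le\rho v_0$.
\end{lem}

Since $F(\xx)-F^*\ge\mu\|\xx-\xx^*\|^2/2$, there is a constant $C_1$ with
\begin{equation}\label{eq:strong}
\xi_{i,t}\ge s_t/2-C_1 .
\end{equation}
Put $v_t=T-2C_1-s_t$. Then $u_{i,t}\ge v_t$, and the error is
\begin{equation}\label{eq:errv}
2^{-s_R}\lesssim2^{v_R}n^{-1}\log^4n .
\end{equation}
The first inequality of \eqref{eq:stop} reads $u_{1,0}\le\log_2m$, so $v_0\le\log_2m$.
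If $v_R\le0$ we are done. Otherwise all $v_t$ are positive, and we define
$$
Z_t=\frac1d\sum_{i=1}^d\frac1{u_{i,t}} .
$$
This sequence is nondecreasing, and $v_tZ_t\le1$. Moreover,
\begin{align*}
\frac{2(\xi_{i,t}-\xi_{i,t-1})}{u_{i,t}}
&=\frac{2(v_{t-1}-v_t)}{u_{i,t}}-u_{i,t-1}\Big(\frac1{u_{i,t}}-\frac1{u_{i,t-1}}\Big)\\
&\le\frac{2(v_{t-1}-v_t)}{u_{i,t}}-v_{t-1}\Big(\frac1{u_{i,t}}-\frac1{u_{i,t-1}}\Big).
\end{align*}
Averaging over $i$ and applying Lemma \ref{lem:progress} gives \eqref{eq:rec}. Hence $v_R\le\rho\log_2m$, and \eqref{eq:errv} is the upper bound for $\cF_{\rm sc}$.

For $\cF_{\rm both}$, \eqref{eq:smooth} and \eqref{eq:strong} give $\xi_{i,t}-\xi_{i,t-1}\le(v_{t-1}-v_t)/2+O(1)$. Lemma \ref{lem:progress} then yields $v_t\le d(v_{t-1}-v_t)/2+O(1)$, that is, $v_t\le qv_{t-1}+O(1)$. So $v_R\le q^R\log_2m+O(1)$. This completes the upper bounds in \eqref{eq:main}.

\subsection{Lower bounds}
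All four lower bounds come from one construction. The numbers $H_t$ and $P_t$ below are the radius and the slope of the part of the objective that remains hidden after round $t$.

\begin{lem}\label{lem:lower}
Let $1\ge H_0\ge\cdots\ge H_R>0$ and $K^{-1/2}\ge P_0\ge\cdots\ge P_R>0$ satisfy
\begin{equation}\label{eq:hidden}
nP_t^2(H_t/H_{t-1})^d\le1\qquad(1\le t\le R).
\end{equation}
If the class $\cF$ requires smoothness, assume $P_t\le H_t$ for all $t$. If it requires strong convexity, assume $P_t\ge H_t$ for all $t$. Then $\mathcal E(\cF)\gtrsim P_RH_R/\log^2n$ for $n\ge n_0$.
\end{lem}
\begin{proof}
\textit{The functions.}
Let $\lambda=1/2$ if $\cF$ requires strong convexity, and $\lambda=0$ otherwise. Put $H_{R+1}=H_R$ and $P_{R+1}=P_R$. For a small constant $\kappa\in(0,1]$, set
$$
h_t=\frac{32^{-t}H_t}{\log n},\qquad p_t=\frac{\kappa2^{-t}P_t}{\log n},\qquad w_t=p_th_t .
$$
Let $\ee_1,\cdots,\ee_{R+1}$ be independent, with $\ee_{t+1}$ uniform in $B(0,\kappa h_t/4)$. Note that $\lambda\|\ee_{t+1}\|\le p_t/4$. Put $\cc_t=\ee_1+\cdots+\ee_t$, with $\cc_0=0$, and
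$$
f_t(\xx)=4\sum_{s<t}w_s+p_t\sqrt{\|\xx-\cc_t\|^2+h_t^2}+\frac\lambda2\|\xx-\cc_t\|^2 .
$$
Fix an even convex function $\psi\in C^2(\RR)$ with $\psi(y)=|y|$ for $|y|\ge1$. Define $F_0=f_0$ and
$$
F_{t+1}=\frac12\Big(F_t+f_{t+1}+w_t\,\psi\Big(\frac{F_t-f_{t+1}}{w_t}\Big)\Big).
$$
Then $F_{t+1}\ge\max\{F_t,f_{t+1}\}$, with equality where $|F_t-f_{t+1}|\ge w_t$. The gradient of $F_{t+1}$ is a convex combination of $\nabla F_t$ and $\nabla f_{t+1}$. Its Hessian is the same combination of their Hessians, plus a positive semidefinite matrix of norm $O(\|\nabla F_t-\nabla f_{t+1}\|^2/w_t)$. The function $F_t$ depends only on $\ee_1,\cdots,\ee_t$. Our objective is $F=F_{R+1}$.

Let $y=\|\xx-\cc_t\|$. Using $p_{t+1}\le p_t/2$, $h_{t+1}\le h_t/32$ and the bounds on $\ee_{t+1}$, we get
\begin{equation}\label{eq:compare}
3w_t-\tfrac54p_ty\le f_{t+1}(\xx)-f_t(\xx)\le5w_t-\tfrac14p_ty,\qquad\|\nabla f_{t+1}-\nabla f_t\|\le2p_t .
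\end{equation}
Put $B_t=B(\cc_t,24h_t)$, so that $B_{t+1}\subset B(\cc_t,h_t)\subset B_t$. The lower bound in \eqref{eq:compare} shows by induction that $F_t=f_t$ on $B_t$. The upper bound and $F_t\ge f_t$ show that $F_{t+1}=F_t$ outside $B_t$. Consequently,
\begin{equation}\label{eq:local}
\|\nabla F_{t+1}-\nabla F_t\|\le2p_t\mathbf 1_{B_t}\qquad\mbox{and}\qquad\|\nabla F-\nabla F_t\|\le4p_t\mathbf 1_{B_t}.
\end{equation}
It also follows that the eigenvalues of $\nabla^2F$ lie between $\lambda$ and $\lambda+O(\max_tp_t/h_t)$. If $P_t\le H_t$, then $p_t/h_t\le16^{R+1}\kappa$, and we fix $\kappa$ so that the eigenvalues are at most $1$ in that case.

For large $n$ we have $\|\cc_t\|\le\min\{r,1/4\}$ and $p_0\le1/8$, so $\|\nabla F\|\le1/2$ on $X$. Since $F\ge f_{R+1}$, with equality on $B_{R+1}$, the minimizer is $\cc_{R+1}$ and the gradient vanishes there. For the same reason,
\begin{equation}\label{eq:gap}
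F(\xx)-F^*\gtrsim p_Rh_R\qquad\mbox{whenever}\quad\|\xx-\cc_{R+1}\|\ge\kappa h_R/8 .
\end{equation}
The oracle returns the gradient plus a centered Gaussian vector with covariance $I/(2d)$. This gives an instance in $\cF$.

\textit{A hybrid experiment.}
Fix an algorithm. In the hybrid experiment, the queries of round $t$ are answered using $F_t$ in place of $F$. The pair $(\hat\xx,\cc_R)$ is then independent of $\ee_{R+1}$. So the condition in \eqref{eq:gap} holds for $\hat\xx$ with probability at least $1-2^{-d}\ge1/2$. We show that the hybrid and true experiments are close.

Fix a round $t$ and a machine, and let $U\in[0,1]$ be the fraction of its queries in that round that fall in $B_t$. Let $\EE_1$ refer to the hybrid experiment. Let $\EE_0$ refer to the same experiment, except that this machine is answered using $F_{t-1}$ in round $t$. In the latter, $\ee_t$ is independent of the pair consisting of $\cc_{t-1}$ and these queries. By \eqref{eq:hidden},
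$$
\EE_0U\le\Big(\frac{96h_t}{\kappa h_{t-1}}\Big)^d\lesssim\frac1{nP_t^2}.
$$

Let $\Gamma$ be the likelihood ratio of the machine's $K$ answers in the two experiments, given all the $\ee_s$, the shared randomness and the earlier rounds. By \eqref{eq:local}, the conditional means of each answer differ by at most $2p_0$. Take $k=\log n$. Integrating the Gaussian answers one at a time gives
$$
\EE_0\Gamma^k\le\exp\big(4d\,k(k-1)Kp_0^2\big)\le e^{4d},
$$
because $Kp_0^2\le1/\log^2n$. By H\"older's inequality, $U\le1$ and $(nP_t^2)^{1/k}\le e$,
$$
\EE_1U=\EE_0[\Gamma U]\le(\EE_0\Gamma^k)^{1/k}(\EE_0U)^{1-1/k}\lesssim\frac1{nP_t^2}.
$$
Hence, in the hybrid experiment, the expected total number of round-$t$ queries in $B_t$ is $O(P_t^{-2})$.

Consider the joint law of the $\ee_s$, the shared randomness and all answers. By the chain rule and \eqref{eq:local},
$$
\operatorname{KL}(\mbox{hybrid}\,\|\,\mbox{true})\lesssim\sum_{t=1}^R\frac{p_t^2}{P_t^2}\lesssim\frac1{\log^2n}.
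$$
For large $n$, Pinsker's inequality bounds the total variation distance by $1/4$. In the true experiment, the error is therefore $\gtrsim p_Rh_R\gtrsim P_RH_R/\log^2n$ with probability at least $1/4$.
\end{proof}

It remains to choose the sequences. For $\cF_{\rm cvx}$ and $\cF_{\rm sm}$, take
$$
P_t=P\in[n^{-1/2},K^{-1/2}]\qquad\mbox{and}\qquad H_t=(nP^2)^{-t/d}.
$$
If $R\ge d/2$, the choice $P=n^{-1/2}$ gives $H_t=1$ and $P_RH_R=n^{-1/2}$ for both classes. If $R<d/2$, then $P_RH_R=n^{-\theta}P^{1-2\theta}$. We take $P=K^{-1/2}$ for $\cF_{\rm cvx}$. For $\cF_{\rm sm}$ we take $P=\min\{K^{-1/2},n^{-\theta/(1+2\theta)}\}$, which ensures $P\le H_R$. In each case $P_RH_R=\varepsilon(\cF)$.

For the strongly convex classes, let $0\le k\le R$ and set
$$
\begin{array}{ll}
P_t=H_t=n^{-1/2}m^{q^t/2}&\quad\mbox{for }t\le k,\\[4pt]
P_t=P_k,\quad H_t=H_k\,m^{-q^k(t-k)/d}&\quad\mbox{for }t>k.
\end{array}
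$$
Then $P_0=K^{-1/2}$ and $P_t\ge H_t$. Since $q(1+d/2)=d/2$, \eqref{eq:hidden} holds with equality. Moreover,
$$
P_RH_R=n^{-1}m^{q^k(1-(R-k)/d)} .
$$
The choice $k=R-j_0$ gives $\varepsilon(\cF_{\rm sc})$. The choice $k=R$ has $P_t=H_t$ for all $t$ and gives $\varepsilon(\cF_{\rm both})$. Theorem \ref{thm:main} follows.

\appendix
\section{Proof of Theorem \ref{thm:probe}}\label{sec:probe}
Let $f=F\circ\Pi$, which is $1$-Lipschitz on $\RR^d$ and agrees with $F$ on $X$. The interpolant of \cite{kang20} with mesh size $2^{-\ell}$ is
$$
I_\ell f(\xx)=\sum_{\ii\in\ZZ^d}f(2^{-\ell}\ii)\,g_d(2^\ell\xx-\ii).
$$
We use the partition of unity
\begin{equation}\label{eq:unity}
\sum_{\ii\in\ZZ^d}g_d(\xx-\ii)=\prod_{k=1}^d\sum_{i\in\ZZ}g_1(x_k-i)=1 .
\end{equation}

\begin{lem}\label{lem:hat}
We have $|I_Jf-f|\le\sqrt d\,2^{-J}$ and
$$
I_Jf(\xx)-F(0)=\sum_{\ell=0}^J\sum_{\ii\in\ZZ^d}c_{\ell,\ii}\,g_d(2^\ell\xx-\ii),
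$$
where each $c_{\ell,\ii}$ has an unbiased estimator $\hat c_{\ell,\ii}$ that uses one query in $X$ and satisfies $\EE\hat c_{\ell,\ii}^{\,2}\le d\,4^{-\ell}$.
\end{lem}
\begin{proof}
By \eqref{eq:unity}, $I_Jf(\xx)$ is an average of values of $f$ at points within distance $\sqrt d\,2^{-J}$ of $\xx$. This proves the first claim.

Put $c_{0,\ii}=f(\ii)-F(0)$. For $\ell\ge1$, the function $I_{\ell-1}f$ is multilinear on each cube of the finer grid, so $I_\ell I_{\ell-1}f=I_{\ell-1}f$. Hence $I_\ell f-I_{\ell-1}f$ has the coefficients
$$
c_{\ell,\ii}=\sum_{\ii'\in\ZZ^d}g_d(\ii/2-\ii')\big(f(2^{-\ell}\ii)-f(2^{1-\ell}\ii')\big),
$$
and the expansion follows by telescoping.

Put $\yy=\Pi(2^{-\ell}\ii)$. If $\ell=0$, put $\yy'=0$. Otherwise draw $\ii'$ with probability $g_d(\ii/2-\ii')$ and put $\yy'=\Pi(2^{1-\ell}\ii')$. Every coordinate of $\ii-2\ii'$ lies in $\{-1,0,1\}$, so in both cases $\|\yy-\yy'\|\le\sqrt d\,2^{-\ell}$.
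Query a uniform point of the segment from $\yy'$ to $\yy$, and let $\hat c_{\ell,\ii}=\langle G,\yy-\yy'\rangle$.
The restriction of $F$ to this segment is convex and Lipschitz. At almost every point, its derivative is the inner product of any subgradient with $\yy-\yy'$. Thus the conditional mean of $\hat c_{\ell,\ii}$ is $F(\yy)-F(\yy')$, and its conditional second moment is at most $\|\yy-\yy'\|^2$.
\end{proof}

We can now construct the probe. Let $\cN_\ell$ be the set of $\ii$ for which $g_d(2^\ell\xx-\ii)$ does not vanish identically on $E$. Draw $\ell$ uniformly from $\{0,\cdots,J\}$ and then $\ii$ uniformly from $\cN_\ell$. Set
$$
Y(\xx)=(J+1)\,|\cN_\ell|\,\hat c_{\ell,\ii}\,g_d(2^\ell\xx-\ii).
$$
On $E$ we have $\EE Y=I_Jf-F(0)$, which gives \eqref{eq:bias}.

Let $\omega_{\ell,\ii}$ and $\omega'_{\ell,\ii}$ be the averages of $g_d(2^\ell\xx-\ii)$ over $Q$ and $Q'$. Lemma \ref{lem:hat} gives
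$$
\EE\,(Y[Q]-Y[Q'])^2\le d(J+1)\sum_{\ell=0}^JV_\ell,\qquad V_\ell=4^{-\ell}|\cN_\ell|\sum_{\ii\in\ZZ^d}(\omega_{\ell,\ii}-\omega'_{\ell,\ii})^2 .
$$
It suffices to show that $V_\ell\lesssim\Phi(E,E')$. Write $h=2^{-\ell}$, $a_k=a_k(E)$ and $a_k'=a_k(E')$. The cubes of side $h$ centered at the points of $h\cN_\ell$ have disjoint interiors. They lie in $E+2\sqrt d\,hB$, and hence in a box with half-sides $a_k+2\sqrt d\,h$. Therefore
$$
|\cN_\ell|\lesssim\prod_{k=1}^d\frac{\max\{a_k,h\}}h .
$$

Suppose first that $h\le a'_1$. A hat is at most $1$ and is supported in a ball of radius $\sqrt d\,h$. The intersection of this ball with $Q$ has width at most $\min\{\eta a_k',2\sqrt d\,h\}$ along the $k$th axis of $Q$. Since $\sum_\ii\omega_{\ell,\ii}=1$ by \eqref{eq:unity},
$$
\sum_\ii\omega_{\ell,\ii}^2\le\max_\ii\omega_{\ell,\ii}\lesssim\prod_{k=1}^d\frac h{\max\{a_k',h\}} .
$$
The same holds for $Q'$. Multiplying these bounds gives $V_\ell\lesssim\Phi(E,E')$.

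Suppose next that $h>a_1'$. Only $O(1)$ hats of level $\ell$ meet $E'$, and each varies by $O(a_1'/h)$ on $E'$. Hence
$$
V_\ell\lesssim(a_1')^2\prod_{k=1}^d\max\{a_k/h,1\}\le(a_1')^2\prod_{k=1}^d\max\{a_k/a_1',1\}.
$$
The last expression is the value in \eqref{eq:Phi} at $h=a_1'$. This proves \eqref{eq:var}.

\section{Proof of Lemma \ref{lem:sequence}}\label{sec:sequence}
Put $c=1/d$ and $\zeta_t=v_tZ_t\in(0,1]$. Define functions on $[0,1]$ by $W_0(\zeta)=\zeta$ and
$$
W_k(\zeta)=\max\Big\{W_{k-1}\big((\zeta-c)_+\big),\ \frac\zeta{2+2c-\zeta}\,W_{k-1}(1)\Big\}.
$$
By induction, each $W_k$ is convex and nondecreasing, with $W_k(0)=0$. We claim that
\begin{equation}\label{eq:W}
W_{k-1}(\zeta_t)/Z_t\le W_k(\zeta_{t-1})/Z_{t-1}.
\end{equation}
Write $\zeta=\zeta_{t-1}$ and $\gamma=Z_t/Z_{t-1}\ge1$. By \eqref{eq:rec}, $\zeta_t\le\zeta(1+\gamma)/2-c$. The right side equals $1$ at $\gamma^*=(2+2c-\zeta)/\zeta>1$.
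If $\gamma\ge\gamma^*$, then
$$
W_{k-1}(\zeta_t)\le W_{k-1}(1)\le\gamma^*W_k(\zeta)\le\gamma W_k(\zeta).
$$
On $[1,\gamma^*]$, the function
$$
\gamma\mapsto W_{k-1}\big((\zeta(1+\gamma)/2-c)_+\big)-\gamma W_k(\zeta)
$$
is convex and is nonpositive at both endpoints, so it is nonpositive throughout. This proves \eqref{eq:W}. Iterating it and using the convexity of $W_R$, we get
$$
v_R=W_0(\zeta_R)/Z_R\le W_R(\zeta_0)/Z_0\le W_R(1)\,v_0 .
$$

Let $\rho_k=\max_{0\le j\le k}q^{k-j}(1-j/d)$. Unrolling the definition shows that $W_k(1)$ is the largest of $(1-kc)_+$ and the numbers
$$
\frac{1-ic}{1+(i+2)c}\,W_{k-i-1}(1),\qquad0\le i<\min\{k,d\}.
$$
The function $\log\frac{1-y}{1+y}$ is concave on $[0,1)$ and vanishes at $0$. With $y=c/(1+c)$, this gives
$$
\frac{1-ic}{1+(i+2)c}=\frac{1-(i+1)y}{1+(i+1)y}\le\Big(\frac{1-y}{1+y}\Big)^{i+1}=q^{i+1}.
$$
Since $q^{i+1}\rho_{k-i-1}\le\rho_k$, induction yields $W_k(1)\le\rho_k$.

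Finally, the terms $q^{R-j}(1-j/d)$ are nonpositive for $j\ge d$. For $j<d$, the ratio of term $j+1$ to term $j$ is $\frac{(d+2)(d-j-1)}{d(d-j)}$, which is at least $1$ exactly when $j+1\le d/2$. The maximum defining $\rho_R$ is therefore attained at $j_0$, and $\rho_R=\rho$.

\end{document}
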